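\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\title{Estimating a diffusion coefficient under a singular drift:\\ an all-or-nothing transition at Besov regularity $-1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

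{\footnotesize
\noindent{\bf Abstract.}
A diffusion $dX_t=\mu(t,X_t)\,dt+\sqrt\sigma\,b(X_t)\,dW_t$ in $\R^d$ is observed at $n$ equidistant times in a fixed interval. The matrix $b$ is known, smooth and elliptic, and the unknown drift ranges over the smooth elements of a ball in the Besov space $B^s_{p,q}$. For all $(s,p,q)$ off the scaling-critical line $s=d/p-1$ we prove that only two things can happen. Either the Euler approximate maximum likelihood estimator of $\sigma$ is uniformly $\sqrt n$-consistent, or, for every $n$, no estimator has smaller maximal risk than a constant. The first alternative holds exactly when $s>d/p-1$ and, in addition, either $s>-1/2$, or $s=-1/2$ and $q\le2$. For $s>\max(-1/2,d/p-1)$ the estimator is uniformly asymptotically normal and efficient. If $d\ge2$, the same classification holds for time-independent drifts. For time-dependent divergence-free drifts in $B^s_{\infty,\infty}$, with $d\ge2$ and $b=I$, the loss is gradual instead: for $-1<s\le-1/2$ the minimax rate is $n^{-(1+s)}$ up to a logarithmic factor, and the same estimator attains it.

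\medskip
\noindent{\bf Key words.} diffusion coefficient, discrete observation, distributional drift, realized variance, minimax rate
\par}

\section{Introduction}

Let $X$ be a diffusion in $\R^d$ given by
\begin{equation}\label{sde}
X_t=x_0+\int_0^t\mu(r,X_r)\,dr+\sqrt\sigma\int_0^t b(X_r)\,dW_r ,\qquad 0\le t\le T,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion, and $x_0$ and the matrix function $b$ are known. We observe $X$ at times $t_i=i\delta$, $0\le i\le n$, where $\delta=T/n$, and want to estimate $\sigma$. The drift $\mu$ is a nuisance parameter.

A basic principle of high-frequency statistics is that the drift does not matter in this problem. The estimator obtained from the Euler approximation of the likelihood has the same normal limit whether or not the drift is known \cite{Dohnal,GCJ}, and this limit is optimal \cite{Dohnal,Gobet}. Huzak \cite{Huzak} obtained it for $d=1$ while fitting a nonlinear drift parameter that cannot be estimated consistently. The key step there shows that the Euler sum of squares is close to the sum of squared increments of $W$. Drift estimation by the same method in several dimensions is studied in \cite{HLV}. The principle extends to It\^o semimartingales \cite{JP}.

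These results treat the drift as a locally bounded function. They give no information when it is large and oscillates on scales that the sample does not resolve, or when it is a distribution. Such drifts arise for particles in rough media and turbulent flows, and there is now a substantial theory of the corresponding equations \cite{Osada,FIR,DD,CC,KP}. They can matter statistically: Pavliotis and Stuart \cite{PS} showed that, in a rapidly oscillating potential, the realized variance of coarsely sampled data estimates a homogenized coefficient instead of $\sigma$. It is therefore natural to ask exactly how far the principle extends, and whether a better estimator takes over when it fails. We are not aware of an earlier answer to either question for the drift classes considered here.

We measure the drift in the Besov norm $B^s_{p,q}$ and prove the following.
(1.) If $s>\max(-1/2,d/p-1)$, the Euler estimator is asymptotically normal and efficient, uniformly over balls.
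(2.) If $s=-1/2$, $q\le2$ and $p>2d$, it is still uniformly $\sqrt n$-consistent.
(3.) In every other case with $s\ne d/p-1$, the data do not reduce the minimax risk at all, however large $n$ and however small the ball. For $d\ge2$ time-independent drifts suffice to show this.
(4.) For $d\ge2$, $b=I$ and time-dependent divergence-free drifts in $B^s_{\infty,\infty}$, the Euler estimator is minimax up to a logarithm for $-1<s\le-1/2$, with rate $n^{-(1+s)}$. For $s\le-1$ no estimator is uniformly consistent.

Thus, off the critical line, a full Besov ball admits no intermediate rate. For example, the ball of $B^{-1/2}_{\infty,q}$ allows the rate $n^{-1/2}$ when $q=2$ and no consistent estimation when $q>2$.

The exponent $-1/2$ is known as the boundary of the Young regime for singular equations. Above it, solutions are constructed in \cite{FIR} by Zvonkin's transformation, which we also use. Below it, a solution depends on additional iterated data \cite{DD,CC}, and the naive notion of solution loses uniqueness \cite{KP}. That theory does not concern the order of the discretization error or the information in a sample. Our lower bounds combine several older ideas. An oscillating field can create a mean drift, as in the stochastic Stokes drift \cite{JL}. Contributions of separated frequencies can be accumulated, as in norm inflation for the Navier--Stokes equations \cite{BP,Yoneda}, where the threshold $q=2$ also appears. Shear flows enhance diffusion \cite{Taylor}. Finally, we match characteristic functions at low frequencies, as in \cite{JR}, by moment matching based on Chebyshev polynomials, as in \cite{WY}.

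Section 2 fixes notation and Section 3 defines the estimator. Section 4 states the results, and Section 5 gives examples. The theorems are proved in Section 6 and the lemmas in the Appendix.

\section{Notations}

The standard basis of $\R^d$ is $e_1,\dots,e_d$, and $\|\cdot\|_p$ is the norm of $L^p(\R^d)$. The space $C_b^\infty$ consists of functions that are bounded together with all their derivatives. For a vector field $u$, $\nabla u$ is its Jacobian. We write $\TV$ for total variation distance, and $A\lesssim B$ if $A\le CB$ with a constant $C$.

Let $\Lambda_j$, $j\ge0$, be the usual inhomogeneous Littlewood--Paley blocks in the space variable, and let $S_j=\sum_{l\le j}\Lambda_l$. For a function $f$ on $[0,T]\times\R^d$, $s\in\R$ and $1\le p,q\le\infty$, put
\[
|f|_j=\sup_{t}\|\Lambda_jf(t,\cdot)\|_p,\qquad \|f\|_{s,p,q}=\big\|(2^{js}|f|_j)_{j\ge0}\big\|_{\ell^q}.
\]
This is the Chemin--Lerner norm. It is the norm of $B^s_{p,q}$ if $f$ does not depend on time, and the supremum in time of that norm if $q=\infty$. We use Bernstein's inequalities and Bony's decomposition as in \cite[Chapter 2]{BCD}. In particular,
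\begin{equation}\label{emb}
\|f\|_\infty\lesssim\|f\|_{d/p,p,1},\qquad
\|f\|_{s',p',q'}\lesssim\|f\|_{s,p,q}\quad\text{if } p'\ge p,\ s'-\tfrac d{p'}<s-\tfrac dp .
\end{equation}
Multiplication by a $C_b^\infty$ function of $x$ is bounded in each of these norms.

Let $\cD_p$ be the class of Borel functions of $(t,x)$ that are smooth in $x$, with each $x$-derivative bounded in $L^p\cap L^\infty$ uniformly in $t$. Define
\[
\cB^s_{p,q}(M)=\{\mu\in\cD_p:\ \|\mu\|_{s,p,q}\le M\}.
\]
For these drifts (\ref{sde}) has a unique strong solution, so no notion of generalized solution is needed. The law of $(X_{t_i})_{0\le i\le n}$ is denoted by $\Pb^n_{\sigma,\mu}$, and $(\cF_t)$ is the filtration of $W$.

\section{Estimation method}

Put $a=bb^\top$ and $\Delta_iF=F_{t_{i+1}}-F_{t_i}$. For a working drift $m(x,\vartheta)$, the Gaussian likelihood of the Euler scheme is maximized in $\sigma$ at
\begin{equation}\label{amle}
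\hat\sigma_n(\vartheta)=\frac1{dT}\sum_{i=0}^{n-1}\big|b(X_{t_i})^{-1}\big(\Delta_iX-\delta\,m(X_{t_i},\vartheta)\big)\big|^2 .
\end{equation}
For $d=1$ and a fitted $\vartheta$, this is the estimator of \cite{Huzak}. A regular working drift has no asymptotic effect (Remark \ref{rem:fit}), so we take $m=0$:
\[
\hat\sigma_n=\frac1{dT}\sum_{i=0}^{n-1}\Delta_iX^\top a(X_{t_i})^{-1}\Delta_iX .
\]
We compare it with the standardized chi-square variable
\[
\zeta_n=\frac1{\sqrt{2nd}}\sum_{i=0}^{n-1}\Big(\frac{|\Delta_iW|^2}{\delta}-d\Big),
\]
which converges in law to $N(0,1)$. For a class $\cB$ of drifts and $\sigma\in[\sigma_-,\sigma_+]$, the minimax risk is
\[
\cR_n(\cB)=\inf_{\tilde\sigma}\ \sup_{\sigma\in[\sigma_-,\sigma_+],\ \mu\in\cB}\E_{\sigma,\mu}|\tilde\sigma-\sigma| .
\]
The infimum is over all measurable functions of the sample. A constant estimator shows that $\cR_n(\cB)\le(\sigma_+-\sigma_-)/2$.

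\section{Main results}

The following assumptions are in force throughout.

\medskip
{\sc (H1):} $b:\R^d\to\R^{d\times d}$ belongs to $C_b^\infty$, and $a\ge cI$ for some $c>0$.

\smallskip
{\sc (H2):} $T>0$, $M>0$ and $0<\sigma_-<\sigma_+<\infty$ are fixed, and $\sigma\in[\sigma_-,\sigma_+]$.

\subsection{\em General drifts}

\begin{theorem}\label{tm:main}
Let $d\ge1$, $1\le p,q\le\infty$ and $\cB=\cB^s_{p,q}(M)$.
\begin{itemize}
\item[(i)] If $s>\max(-1/2,d/p-1)$, there are $C,c>0$ such that
\[
\sup_{\sigma,\ \mu\in\cB}\big\|\sqrt n(\hat\sigma_n-\sigma)-\sigma\sqrt{2/d}\;\zeta_n\big\|_{L^2(\Pb)}\le Cn^{-c}.
\]
In particular, $\sqrt n(\hat\sigma_n-\sigma)$ converges in law to $N(0,2\sigma^2/d)$, uniformly in $\sigma$ and $\mu\in\cB$.
\item[(ii)] If $s=-1/2$, $q\le2$ and $p>2d$, then $\sup_{\sigma,\,\mu\in\cB}\|\hat\sigma_n-\sigma\|_{L^2(\Pb)}\le Cn^{-1/2}$.
\item[(iii)] If $s<-1/2$, or if $s=-1/2$ and $q>2$, or if $s<d/p-1$, then
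\[
\cR_n(\cB)=\tfrac12(\sigma_+-\sigma_-)\qquad\text{for every } n\ge1 .
\]
For $d\ge2$ this remains true for the time-independent elements of $\cB$.
\end{itemize}
\end{theorem}

The variance $2\sigma^2/d$ is optimal even when the drift is known to be zero \cite{Dohnal,Gobet}. Since the bounds are uniform, they pass to drifts that are distributions.

\begin{corollary}\label{cor:dist}
Let $(s,p,q)$ be as in {\rm (i)} or {\rm (ii)}, and let $\mu\in B^s_{p,q}$ be a time-independent distribution. The laws of the solutions of {\rm(\ref{sde})} with drifts $S_N\mu$, $N\ge1$, are tight in $C([0,T];\R^d)$. Under each limit point, $\sqrt n(\hat\sigma_n-\sigma)$ converges in law to $N(0,2\sigma^2/d)$.
\end{corollary}

The next theorem explains the collapse at $s=-1/2$. An arbitrarily small ball can imitate every smooth drift, and it can also imitate additional noise.

\begin{theorem}\label{tm:mimic}
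Let $s<-1/2$, or $s=-1/2$ and $q>2$. Let $1\le p\le\infty$, and fix $n$ and $\sigma$.
\begin{itemize}
\item[(i)] For every time-independent $\nu\in C_b^\infty$, $\ \inf_{\mu\in\cB^s_{p,q}(M)}\TV(\Pb^n_{\sigma,\mu},\Pb^n_{\sigma,\nu})=0$.
\item[(ii)] If $d\ge2$ and $b=I$, then for every $\sigma'\ge\sigma$, $\ \inf_{\mu\in\cB^s_{p,q}(M)}\TV(\Pb^n_{\sigma,\mu},\Pb^n_{\sigma',0})=0$.
\end{itemize}
For $d\ge2$ both infima may be restricted to time-independent drifts.
\end{theorem}

By (ii), the failure is not confined to data that look unusual. A sample from a Brownian motion is compatible with every smaller value of $\sigma$.

\begin{remark}
Theorem \ref{tm:main} covers all $(s,p,q)$ except the part of the line $s=d/p-1$ on which $s>-1/2$, or $s=-1/2$ and $q\le2$. We do not treat that part. For $d=1$ the proof of Theorem \ref{tm:mimic}(i) uses time dependence, and we do not claim the classification for time-independent scalar drifts. Statement (iii) holds for each $n$ and $T$, so a long observation interval does not help.
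\end{remark}

\subsection{\em Divergence-free drifts}

Let $\cB^s_{\rm div}(M)=\{\mu\in\cB^s_{\infty,\infty}(M):\dv\mu=0\}$, where time dependence is allowed. For $b=I$, the problem is to recover the molecular diffusivity of a tracer carried by an unknown incompressible flow.

\begin{theorem}\label{tm:div}
Let $d\ge2$ and $b=I$. If $-1<s\le-1/2$, there are $C,c>0$ such that, for all large $n$,
\[
c\,(n\log^3n)^{-(1+s)}\le\cR_n(\cB^s_{\rm div}(M))\le\sup_{\sigma,\ \mu\in\cB^s_{\rm div}(M)}\|\hat\sigma_n-\sigma\|_{L^2(\Pb)}\le Cn^{-(1+s)} .
\]
If $s\le-1$, then $\liminf_n\cR_n(\cB^s_{\rm div}(M))>0$.
\end{theorem}

Hence $-1/2$ remains the threshold for the rate $n^{-1/2}$ in a class where consistent estimation is possible for all $s>-1$.

\section{Examples}

\begin{example}{\em Resonance.}
Let $d=2$, $b=I$ and
\[
\mu^\eps(x)=\eps^{-1/2}\big(\cos(x_1/\eps),\ \sigma\sin(x_1/\eps)\big).
\]
These drifts are bounded in $B^{-1/2}_{\infty,1}$ and tend to zero as distributions. By Lemma \ref{lm:osc} below, they nevertheless act like the constant drift $e_2$. A sum of $N$ such fields at well separated frequencies, each multiplied by $\alpha$, acts like $N\alpha^2e_2$. Its norm in $B^{-1/2}_{\infty,q}$ is of order $\alpha N^{1/q}$. So this effective drift stays bounded on balls exactly when $q\le2$.
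\end{example}

\begin{example}{\em A shear flow at the sampling scale.}
Let $d\ge2$, $b=I$ and $\mu(x)=\alpha\delta^{s/2}\cos(x_1/\sqrt\delta)e_2$. Its norm in $B^s_{\infty,q}$ is of order $\alpha$. The integral $A_i=\int_{t_i}^{t_{i+1}}\mu(X_t)\,dt$ is uncorrelated with $\Delta_iW$ in the sense that $\E A_i^\top\Delta_iW=0$. By Brownian scaling, $\E|A_i|^2$ is of exact order $\alpha^2\delta^{2+s}$. The bias of $\hat\sigma_n$ is therefore of exact order $\alpha^2n^{-(1+s)}$. In particular, the uniform expansion in Theorem \ref{tm:main}(i) does not extend to $s=-1/2$.
\end{example}

\begin{example}{\em A drift at the endpoint.}
For unit vectors $v_j,k_j$ and arbitrary phases $\phi_j$, the series
$\mu(x)=\sum_{j\ge1}j^{-1}2^{j/2}\cos(2^jk_j\cdot x+\phi_j)\,v_j$
belongs to $B^{-1/2}_{\infty,2}$, but to no $B^s_{\infty,\infty}$ with $s>-1/2$. Corollary \ref{cor:dist} applies to it.
\end{example}

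\section{Proofs}

Write $\cA=\frac\sigma2\sum_{k,l}a_{kl}\partial_k\partial_l$ and $L=\cA+\mu\cdot\nabla$. Let $Q_t$ be the semigroup of $\cA$, and let $Z_t=\sqrt\sigma\int_0^tb(X_r)\,dW_r$.

\subsection{\em Upper bounds}

In this subsection $\mu\in\cB^s_{p,q}(M)$, and one of the following holds:
\[
\text{(A)}\ \ s=-\tfrac12,\ q=2,\ 2d<p\le\infty;\qquad
\text{(B)}\ \ -1<s\le-\tfrac12,\ p=q=\infty,\ \dv\mu=0 .
\]
Constants do not depend on $\mu$, $\sigma$ or $n$. With $q'$ conjugate to $q$, put
\[
\theta=1+s-d/p\in(0,\tfrac12],\qquad \|f\|_{(r)}=\|f\|_{r,p,q},\qquad \|f\|_*=\|f\|_{-s,p,q'} .
\]
In both cases $s<-d/p$. Moreover $s+1\le-s$ and $q'\le q$, so that
\begin{equation}\label{star}
\|f\|_{(s)}+\|\nabla f\|_{(s)}\lesssim\|f\|_* .
\end{equation}

Take any subdivision of $[0,T]$ of diameter at most $\tau\le1$, and let $t^+$ be its first point strictly to the right of $t$, with $T^+=T$. For $f\in\cD_p$ define
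\[
Df(t)=\int_t^{t^+}Q_{r-t}f(r)\,dr,\qquad
Uf(t,x)=\E\Big[\int_t^{t^+}f(r,X_r)\,dr\,\Big|\,X_t=x\Big].
\]
The function $u=Uf$ lies in $\cD_p$. It solves $(\partial_t+L)u=-f$ on each interval of the subdivision and tends to zero at the right endpoint. Equivalently, $u=D(f+\mu\cdot\nabla u)$; this equation is solved by Picard iteration in the Sobolev spaces $W^{k,p}\cap W^{k,\infty}$. It\^o's formula gives
\begin{equation}\label{ito}
\int_t^{t^+}f(r,X_r)\,dr=u(t,X_t)+\int_t^{t^+}\nabla u(r,X_r)\,dZ_r .
\end{equation}
All norms below are taken over the whole of $[0,T]$.

\begin{lemma}\label{lm:duh}
We have
\begin{equation}\label{block}
|Df|_k\lesssim\min(\tau,4^{-k})\sum_j2^{-2|j-k|}|f|_j .
\end{equation}
Consequently, for $|r|<2$,
\begin{align}
\|Df\|_{(r+l)}&\lesssim\tau^{1-l/2}\|f\|_{(r)}, && 0\le l\le2,\label{d1}\\
\|Df\|_{r+l,p,1}&\lesssim\tau^{1-l/2}\|f\|_{r,p,\infty}, && 0<l<2.\label{d2}
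\end{align}
\end{lemma}

\begin{lemma}\label{lm:prod}
For $u\in\cD_p$ we have $\|\mu u\|_{(s)}\lesssim\|u\|_*$. Moreover, $\mu\cdot\nabla u=P+R$ with
\[
\|P\|_{(s)}\lesssim\|\nabla u\|_\infty,\qquad \|R\|_{s+\theta,p,\infty}\lesssim\|u\|_{(s+2)} .
\]
\end{lemma}

\begin{lemma}\label{lm:pde}
There is $\tau_0>0$ such that, for $\tau\le\tau_0$ and $f\in\cD_p$,
\[
\|Uf\|_\infty\lesssim\tau^{(1+\theta)/2}\|f\|_{(s)},\quad
\|\nabla Uf\|_\infty\lesssim\tau^{\theta/2}\|f\|_{(s)},\quad
\|Uf\|_*\lesssim\tau^{1+s}\|f\|_{(s)} .
\]
In case {\rm(A)} also $\|Uf-Df\|_*\lesssim\tau^{(1+\theta)/2}\|f\|_{(s)}$.
\end{lemma}

For $0\le t<t'\le T$ and $m\ge2$, this lemma, (\ref{ito}) and the Burkholder--Davis--Gundy inequality give
\begin{equation}\label{mom}
\E\Big[\Big|\int_t^{t'}f(r,X_r)\,dr\Big|^m\,\Big|\,\cF_t\Big]^{1/m}\lesssim(t'-t)^{(1+\theta)/2}\|f\|_{(s)} .
\end{equation}
Indeed, if $t'-t\le\tau_0$ we use a subdivision of diameter $t'-t$ having $[t,t']$ as one of its intervals. A longer interval is split into a bounded number of pieces.

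The following theorem is the core of the upper bounds. Adding the bounds (\ref{mom}) over the sampling intervals would give only an error of order $\delta^{\theta/2}$. Instead, we represent the accumulated bias as a single additive functional and estimate its integrand in a negative norm.

\begin{theorem}\label{tm:core}
Let $h\in C_b^\infty$ take values in the symmetric $d\times d$ matrices, and put $h_i=h(X_{t_i})$. Let $\delta\le\tau_0$, and let $\psi=U\mu$ for the subdivision $(t_i)$. Then
\[
\Big\|\sum_{i=0}^{n-1}\big(\Delta_iX^\top h_i\Delta_iX-\Delta_iZ^\top h_i\Delta_iZ\big)\Big\|_{L^2(\Pb)}\lesssim\delta^{(1+\theta)/2}+\|\psi\|_* .
\]
\end{theorem}

\begin{proof}
Put $A_i=\int_{t_i}^{t_{i+1}}\mu(t,X_t)\,dt$ and $\E_i=\E[\,\cdot\,|\cF_{t_i}]$. The $i$th summand is $\xi_i=A_i^\top h_iA_i+2A_i^\top h_i\Delta_iZ$. By (\ref{mom}) with $m=4$, $\|\xi_i\|_{L^2(\Pb)}\lesssim\delta^{1+\theta/2}$. Orthogonality of martingale differences gives
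\[
\Big\|\sum_i(\xi_i-\E_i\xi_i)\Big\|_{L^2(\Pb)}\lesssim\delta^{(1+\theta)/2}.
\]

It remains to bound $\sum_i\E_i\xi_i$. By the Markov property and by (\ref{ito}), respectively,
\[
\E_iA_iA_i^\top=\E_i\!\int_{t_i}^{t_{i+1}}\!(\mu\psi^\top+\psi\mu^\top)(t,X_t)\,dt,\qquad
\E_iA_i\Delta_iZ^\top=\sigma\,\E_i\!\int_{t_i}^{t_{i+1}}\!(\nabla\psi\,a)(t,X_t)\,dt .
\]
Hence $\E_i\xi_i=H(t_i,X_{t_i})$, where
\[
F=2\mu\psi^\top+2\sigma\nabla\psi\,a,\qquad G=UF,\qquad H=\tr(hG).
\]
Lemma \ref{lm:prod} and (\ref{star}) give $\|F\|_{(s)}\lesssim\|\psi\|_*$. Lemma \ref{lm:pde} then gives $\|G\|_*\lesssim\|\psi\|_*$. The function $H$ vanishes at the right endpoints, and the product rule shows that $H=U\tilde F$ with
\[
\tilde F=\tr(hF)-\tr(G\,\cA h)-\sum_k\mu_k\tr(G\,\partial_kh)-\sigma\sum_{k,l}a_{kl}\tr(\partial_kh\,\partial_lG).
\]
By Lemma \ref{lm:prod} and (\ref{star}) again, $\|\tilde F\|_{(s)}\lesssim\|F\|_{(s)}+\|G\|_*\lesssim\|\psi\|_*$. Summing (\ref{ito}) over the sampling intervals, we get
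\[
\sum_iH(t_i,X_{t_i})=\int_0^T\tilde F(t,X_t)\,dt-\int_0^T\nabla H(t,X_t)\,dZ_t .
\]
Both integrals have $L^2(\Pb)$-norm $\lesssim\|\tilde F\|_{(s)}$, the first by (\ref{mom}) and the second by Lemma \ref{lm:pde}.
\end{proof}

For constant $h$, the theorem concerns the realized covariance matrix, whose computation needs no knowledge of $b$.

\begin{proof}[Proof of Theorem \ref{tm:main}(i), (ii), and of the upper bound in Theorem \ref{tm:div}]
Assume first (A) or (B). By (\ref{mom}) we may suppose that $\delta\le\tau_0$. Take $h=a^{-1}$ and put $\rho_i=\Delta_iZ^\top h_i\Delta_iZ-\sigma|\Delta_iW|^2$. For $t\in[t_i,t_{i+1}]$, (\ref{mom}) gives
\[
\E_i|X_t-X_{t_i}|^4\lesssim\delta^2,\qquad |\E_i(X_t-X_{t_i})|\lesssim\delta^{(1+\theta)/2}.
\]
The first bound implies $\|\Delta_iZ-\sqrt\sigma\,b(X_{t_i})\Delta_iW\|_{L^4(\Pb)}\lesssim\delta$, so that $\|\rho_i\|_{L^2(\Pb)}\lesssim\delta^{3/2}$. Both bounds and Taylor's formula for $a$ imply
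\[
|\E_i\rho_i|=\sigma\Big|\int_{t_i}^{t_{i+1}}\tr\big(h_i\,\E_i[a(X_t)-a(X_{t_i})]\big)\,dt\Big|\lesssim\delta^{1+(1+\theta)/2}.
\]
Thus $\|\sum_i\rho_i\|_{L^2(\Pb)}\lesssim\delta^{(1+\theta)/2}$, and Theorem \ref{tm:core} yields
\begin{equation}\label{exp}
\big\|\hat\sigma_n-\sigma-\sigma\sqrt{2/(nd)}\,\zeta_n\big\|_{L^2(\Pb)}\lesssim\delta^{(1+\theta)/2}+\|\psi\|_* .
\end{equation}
By Lemma \ref{lm:pde}, $\|\psi\|_*\lesssim\delta^{1+s}$. In case (B) this is the upper bound in Theorem \ref{tm:div}. In case (A) it proves (ii), since $\ell^q\subset\ell^2$ for $q\le2$.

Under the hypothesis of (i), there are $\tilde p>2d$ and $\eta\in(0,1/2)$ with $\|\mu\|_{-1/2+\eta,\tilde p,2}\lesssim M$. This follows from (\ref{emb}) for small $\eta$: take $\tilde p=p$ if $p>2d$, and $\tilde p$ slightly larger than $2d$ otherwise. So (A) holds with $\tilde p$. The last assertion of Lemma \ref{lm:pde} and (\ref{d1}) give
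\begin{equation}\label{psi}
\|\psi\|_*\lesssim\|D\mu\|_*+\delta^{(1+\theta)/2}\lesssim\delta^{(1+\eta)/2}+\delta^{(1+\theta)/2}.
\end{equation}
Together with (\ref{exp}), this proves (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dist}]
By the embeddings just used we may assume that $\mu\in B^{-1/2}_{p,2}$ with $p>2d$. We have $S_N\mu\in\cD_p$ and $|S_N\mu|_j\lesssim|\mu|_j$. Tightness follows from (\ref{mom}) and Kolmogorov's criterion. The sequence $c_k=2^{-k/2}\sum_j2^{-2|j-k|}|\mu|_j$ lies in $\ell^2$. By (\ref{block}) and dominated convergence,
\[
\sup_N\delta^{-1}\|DS_N\mu\|_*^2\lesssim\sum_k\min(4^k\delta,\,4^{-k}\delta^{-1})\,c_k^2\longrightarrow0 .
\]
By (\ref{exp}) and the first inequality in (\ref{psi}), the convergence to the normal law is uniform in $N$ in the bounded Lipschitz metric. It passes to limit points, since $\hat\sigma_n$ is a continuous function of the path.
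\end{proof}

\begin{remark}\label{rem:fit}
Let the working drift in (\ref{amle}) be bounded and uniformly continuous on $\R^d\times\Theta$, with $\Theta$ compact. Then $\E\sup_\vartheta|\hat\sigma_n(\vartheta)-\hat\sigma_n|=o(n^{-1/2})$, uniformly in cases (A) and (B). Indeed, up to $O(\delta)$ the difference is a constant multiple of $\delta\sum_i(a^{-1}m)(X_{t_i},\vartheta)^\top(A_i+\Delta_iZ)$. The terms $A_i$ contribute $O(\delta^{(1+\theta)/2})$. The martingale contributes $O(\delta)$ at each point of a finite net in $\Theta$. Passing to the net costs $O(\delta^{1/2})$ times the modulus of continuity of $m$. So the limit law in Theorem \ref{tm:main}(i) also holds when such a drift model is fitted, even a misspecified one.
\end{remark}

\subsection{\em Impossibility for general drifts}

In this subsection $n$ is fixed.

\begin{lemma}\label{lm:osc}
Let $\mu_0\in\cD_\infty$, $B\in C_b^\infty(\R^d;\mathbb C^d)$, $1\le k\le d$ and $\omega\in\R$. Put $\kappa=\sigma a_{kk}/2$ and
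\[
\phi=\frac{x_k}\eps-\frac{\omega t}{\eps^2},\qquad
w^\eps=\eps^{-1/2}\re(Be^{\ii\phi}),\qquad
g=\frac12\re\frac{\ii\,\overline{B_k}\,B}{\kappa+\ii\omega}.
\]
Then $\TV(\Pb^n_{\sigma,\mu_0+w^\eps},\Pb^n_{\sigma,\mu_0+g})\to0$ as $\eps\to0$.
\end{lemma}

\begin{lemma}\label{lm:shear}
Let $d\ge2$, $b=I$ and $\sigma'\ge\sigma$. Then $\Pb^n_{\sigma',0}$ is a total variation limit of laws $\Pb^n_{\sigma,\nu}$ with time-independent $\nu\in C_b^\infty$.
\end{lemma}

\begin{lemma}\label{lm:trap}
There are smooth, compactly supported, time-independent fields $\nu_\lambda$ such that
$\TV(\Pb^n_{\sigma_-,\sigma_-\nu_\lambda},\Pb^n_{\sigma_+,\sigma_+\nu_\lambda})\to0$ as $\lambda\to0$.
If $s<d/p-1$, they can be chosen with $\|\nu_\lambda\|_{s,p,q}\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{tm:mimic}]
Part (ii) follows from (i) and Lemma \ref{lm:shear}. For (i), by (\ref{emb}) it suffices to treat $s=-1/2$, $q>2$. Cutting $\nu$ off outside a large ball changes the law arbitrarily little, so we may assume that $\nu$ has compact support. Let $\varrho$ be a smooth compactly supported function equal to one on that support.

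We first write $\nu$ as a finite sum of fields of the form $g$ in Lemma \ref{lm:osc}, with compactly supported $B$. If $d\ge2$, the component $\nu_le_l$ is obtained from
\[
k\ne l,\qquad\omega=0,\qquad B=\varrho e_k-2\ii\kappa\nu_le_l .
\]
If $d=1$, take $\omega=\pm1$ and $B=\sqrt{(\kappa^2+1)/2}\,(\varrho\pm\nu)$. The two resulting fields are $\pm(\varrho\pm\nu)^2/4$, and their sum is $\nu$. Let $J$ be the number of fields used.

Replacing $B$ by $N^{-1/2}B$ replaces $g$ by $g/N$. Hence $\nu$ is a sum of $NJ$ fields of this smaller size. Replace them one at a time by the corresponding oscillating fields, applying Lemma \ref{lm:osc} with $\mu_0$ equal to the rest of the current drift. Given $\eta>0$, at step $m$ choose $\eps_m=2^{-j_m}$, with the integer $j_m>j_{m-1}$ so large that the law changes by at most $\eta/(NJ)$. We obtain
\[
\mu=N^{-1/2}\sum_{m=1}^{NJ}w_m,\qquad\TV(\Pb^n_{\sigma,\mu},\Pb^n_{\sigma,\nu})\le\eta .
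\]
Here $w_m$ is $w^{\eps_m}$ for one of the $J$ original choices of $(B,k,\omega)$.

It remains to bound the norm. Clearly $|w_m|_j\lesssim\eps_m^{-1/2}$. Also
\[
w_m=\eps_m^{1/2}\big(\partial_k\re(-\ii Be^{\ii\phi})+\re(\ii\,\partial_kB\,e^{\ii\phi})\big),
\]
which gives $|w_m|_j\lesssim\eps_m^{1/2}2^j$. Therefore $2^{-j/2}|w_m|_j\lesssim2^{-|j-j_m|/2}$, with a constant independent of $N$ and $m$. The $j_m$ are distinct, so Young's inequality gives
\[
\|\mu\|_{-1/2,p,q}\lesssim N^{-1/2}(NJ)^{1/q}.
\]
Since $q>2$, this is at most $M$ for large $N$. For $d\ge2$ only $\omega=0$ was used, so $\mu$ does not depend on time.
\end{proof}

We use Le Cam's inequality. If $\Pb_1$ and $\Pb_2$ are mixtures of laws in the model, with parameter values $\sigma_1$ and $\sigma_2$, then
\begin{equation}\label{lecam}
\cR_n\ge\tfrac12|\sigma_1-\sigma_2|\,\big(1-\TV(\Pb_1,\Pb_2)\big).
\end{equation}
It follows by integrating $|\tilde\sigma-\sigma_1|+|\tilde\sigma-\sigma_2|\ge|\sigma_1-\sigma_2|$ against $\Pb_1\wedge\Pb_2$.

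\begin{proof}[Proof of Theorem \ref{tm:main}(iii)]
If $s<d/p-1$, the drifts $\sigma_\pm\nu_\lambda$ of Lemma \ref{lm:trap} belong to $\cB$ for small $\lambda$. In the other cases, Theorem \ref{tm:mimic}(i) replaces each of them by an element of $\cB$ at an arbitrarily small cost in total variation. Now apply (\ref{lecam}) with $\sigma_1=\sigma_-$ and $\sigma_2=\sigma_+$.
\end{proof}

\subsection{\em The lower bound for divergence-free drifts}

Short random shear pulses increase the variance of an increment, but they also make it non-Gaussian, and this can be detected. We therefore use pulses under both hypotheses. Their sizes are chosen so that the higher cumulants agree while the added variances differ.

\begin{lemma}\label{lm:cheb}
For $K\ge2$ there are $z_1,\dots,z_K\in[K^{-2},1]$ and real numbers $v_1,\dots,v_K$ such that
\[
\sum_lv_l=1,\qquad\sum_lv_lz_l^k=0\quad(1\le k<K),\qquad\sum_l|v_l|\le9 .
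\]
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem \ref{tm:div}]
{\em Pulses.} Fix $\alpha\in(0,1]$. A pulse of size $\ell\le1$ is the drift
\[
\sigma\alpha\,\ell^{-1}\cos(x_{k+1}/\ell+\Phi)\,e_k ,
\]
applied during a time interval of length $\ell^2/\sigma$. Here $k$ is uniform on $\{1,\dots,d\}$, indices are taken modulo $d$, and $\Phi$ is uniform on $[0,2\pi]$. These variables are drawn independently for each pulse. The drift is divergence-free, and its $B^s_{\infty,\infty}$-norm is $\lesssim\alpha\ell^{-(1+s)}$.

By Brownian scaling and the uniformity of $\Phi$, the displacement during a pulse is independent of the past and has the law of $\ell V$, where
\[
V=W_1+\alpha e_k\int_0^1\cos(W_t^{k+1}+\Phi)\,dt .
\]
This law does not depend on $\sigma$. It is symmetric, as the substitution $(W,\Phi)\mapsto(-W,\pi-\Phi)$ shows. Its covariance matrix is $(1+\beta)I$, with
\[
\beta=\frac{\alpha^2}{2d}\int_0^1\!\!\int_0^1e^{-|t-r|/2}\,dt\,dr .
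\]
The function $\Psi(\xi)=e^{|\xi|^2/2}\,\E e^{\ii\xi\cdot V}$ extends to an even entire function, bounded on the complex unit ball uniformly in $\alpha$. By Cauchy's estimates,
\begin{equation}\label{taylor}
\Psi(\xi)=1-\tfrac12\beta|\xi|^2+\sum_{m\ge2}\Psi_m(\xi),\qquad|\Psi_m(\xi)|\lesssim|\xi|^{2m},
\end{equation}
where $\Psi_m$ is homogeneous of degree $2m$ and the constant is independent of $m$.

{\em Two priors.} Let $A$ be a large constant, and put
\[
R^2=A\log n,\qquad K=\lceil R^2\rceil,\qquad\Lambda=\frac{\sigma_-R^2}{18},\qquad\ell_l=\frac{\sqrt{\delta z_l}}{2R},
\]
with $z_l$ and $v_l$ from Lemma \ref{lm:cheb}. Let $v^{(1)}_l$ and $v^{(2)}_l$ be the positive and negative parts of $v_l$. Set $\sigma_1=\sigma_-$ and $\sigma_2=\sigma_-(1+\beta/72)$.

Under prior $\iota\in\{1,2\}$ take $\sigma=\sigma_\iota$, and construct the drift independently on each sampling interval as follows. Draw independent Poisson variables $N_l$ with means $\Lambda v_l^{(\iota)}/z_l$, and condition them on
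\[
S:=\sum_lN_lz_l\le2\sigma_-R^2 .
\]
Apply $N_l$ pulses of size $\ell_l$ for each $l$, one after another, and use zero drift for the remaining time. Since $\sum_lN_l\ell_l^2\le\sigma_-\delta/2$, the pulses occupy at most half of the interval. Choose
\[
\alpha=c_0\big(\sqrt\delta/(2RK)\big)^{\max(1+s,0)}
\]
with a small constant $c_0$. For large $n$, all these drifts belong to $\cB^s_{\rm div}(M)$, $\sigma_2\le\sigma_+$, and
\begin{equation}\label{sep}
\sigma_2-\sigma_1\gtrsim(n\log^3n)^{-\max(1+s,0)} .
\end{equation}

{\em Comparison.} Under each prior the variables $\Delta_iX/\sqrt\delta$ are independent and identically distributed. Let $\varphi_\iota$ be their characteristic function. Given the counts, the characteristic function is
\begin{equation}\label{cf}
e^{-\sigma_\iota|\xi|^2/2}\prod_l\Psi\big(\sqrt{z_l}\,\xi/(2R)\big)^{N_l}.
\end{equation}
The period of zero drift gives $|\varphi_\iota(\xi)|\le e^{-\sigma_-|\xi|^2/4}$ for all $\xi$.

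Let $|\xi|\le R$. For any counts, the modulus of (\ref{cf}) is at most $e^{S/8}$. For the unconditioned Poisson variables, $\E e^S\le e^{18\Lambda}$, because $e^z-1\le2z$ on $[0,1]$. Hence
\[
\E\big[e^{S/8};\,S>2\sigma_-R^2\big]\le e^{-3\sigma_-R^2/4}.
\]
We may therefore remove the conditioning, and we obtain $\varphi_\iota=e^{E_\iota}+O(e^{-3\sigma_-R^2/4})$, where
\[
E_\iota(\xi)=-\frac{\sigma_\iota|\xi|^2}2+\Lambda\sum_l\frac{v_l^{(\iota)}}{z_l}\Big(\Psi\big(\sqrt{z_l}\,\xi/(2R)\big)-1\Big).
\]
Insert (\ref{taylor}) in $E_1-E_2$. By Lemma \ref{lm:cheb} the terms with $2\le m\le K$ vanish, so
\[
E_1(\xi)-E_2(\xi)=\Big(\sigma_2-\sigma_1-\frac{\Lambda\beta}{4R^2}\Big)\frac{|\xi|^2}2+O(\Lambda4^{-K})=O(\Lambda4^{-K}).
\]
It follows that $\|\varphi_1-\varphi_2\|_1\lesssim e^{-cR^2}=n^{-cA}$, with $c>0$ independent of $A$. By Fourier inversion, the two densities differ by $O(n^{-cA})$ uniformly. Their second moments are b{o}unded. Integrating separately over $|x|\le n$ and $|x|>n$, we bound their total variation distance by $C(n^{d-cA}+n^{-2})$. For $A\ge(d+2)/c$, the two laws of the whole sample are thus at distance $O(1/n)$. Both lower bounds follow from (\ref{lecam}) and (\ref{sep}).
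\end{proof}

\begin{center}{\sc Appendix}\end{center}

\begin{proof}[Proof of Lemma \ref{lm:duh}]
Under (H1), the kernel $\Gamma_t$ of $Q_t$ satisfies, for $t\le1$, $|\alpha|\le1$ and every multi-index $\beta$,
\[
|\partial_x^\alpha(\partial_x+\partial_y)^\beta\Gamma_t(x,y)|\le C_\beta\,t^{-(d+|\alpha|)/2}e^{-c|x-y|^2/t}
\]
(see \cite[Chapter 9, Section 6]{Friedman}). Integration by parts gives, for every integer $N$,
\[
\|Q_tf\|_{W^{N,p}}+\sqrt t\,\|Q_tf\|_{W^{N+1,p}}\lesssim\|f\|_{W^{N,p}} .
\]
For $N<0$, $W^{N,p}$ denotes the sums of derivatives of order at most $|N|$ of $L^p$ functions. The semigroup property and Bernstein's inequalities yield
\[
\|\Lambda_kQ_t\Lambda_jf\|_p\lesssim2^{N(j-k)}(4^kt)^{-l/2}\|\Lambda_jf\|_p,\qquad N=\pm2,\quad l\in\{0,4\}.
\]
Hence $\|\Lambda_kQ_tf\|_p\lesssim(1+4^kt)^{-2}\sum_j2^{-2|j-k|}\|\Lambda_jf\|_p$, and integration in $t$ proves (\ref{block}).

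Convolution with $2^{-2|j|}$ is bounded on $\ell^q$ with weight $2^{jr}$ when $|r|<2$. Moreover, $2^{kl}\min(\tau,4^{-k})\le\tau^{1-l/2}$ for $0\le l\le2$. For $0<l<2$ the sum of these numbers over $k$ is also $\lesssim\tau^{1-l/2}$. This gives (\ref{d1}) and (\ref{d2}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:prod}]
For $v=u$ or $v=\nabla u$, decompose the product of $\mu$ and $v$ as $P+R_1+R_2$, where
\[
P=\sum_j\Lambda_j\mu\,S_{j-2}v,\qquad R_1=\sum_jS_{j-2}\mu\,\Lambda_jv,\qquad R_2=\sum_{|j-k|\le1}\Lambda_j\mu\,\Lambda_kv .
\]
The $j$th terms of $P$ and $R_1$ have spectra in annuli of size $2^j$. Thus $\|P\|_{(s)}\lesssim\|v\|_\infty$. Since $\|S_{j-2}\mu\|_\infty\lesssim2^{j(d/p-s)}$, we also have, for each $r$,
\begin{equation}\label{r1}
\|R_1\|_{r+s-d/p,p,\infty}\lesssim\|v\|_{r,p,\infty}.
\end{equation}
H\"older's inequality in $x$ and in $j$ gives $\sup_t\|R_2\|_{p/2}\lesssim\|v\|_*$. By Bernstein's inequality,
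\begin{equation}\label{r2}
\|R_2\|_{-d/p,p,\infty}\lesssim\|v\|_* .
\end{equation}
For $v=u$ take $r=-s$ in (\ref{r1}). Since $s<-d/p$, the first assertion follows from (\ref{emb}).

For $v=\nabla u$ take $r=s+1$. Then (\ref{r1}) is the required bound for $R_1$. In case (A), $s+\theta=-d/p$ and $\|\nabla u\|_*\lesssim\|u\|_{(s+2)}$, so (\ref{r2}) is the required bound for $R_2$. In case (B), $R_2=\dv\sum_{|j-k|\le1}\Lambda_j\mu\,\Lambda_ku$. The terms of this sum have spectra in balls of size $2^j$. Since $s>-1$,
\[
|R_2|_l\lesssim2^l\sum_{j\ge l-C}2^{-j(2s+2)}\|u\|_{(s+2)}\lesssim2^{-l(s+\theta)}\|u\|_{(s+2)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:pde}]
Let $u=Uf=D(f+P+R)$, with $P$ and $R$ from Lemma \ref{lm:prod}. Put $x=\|u\|_{(s+2)}$ and $y=\|\nabla u\|_\infty$. Both are finite, and $y\lesssim x$ by (\ref{emb}). Hence $\|f+P+R\|_{(s)}\lesssim\|f\|_{(s)}+x$. By (\ref{emb}) and (\ref{d2}) with $l=2-\theta$,
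\[
y\lesssim\tau^{\theta/2}(\|f\|_{(s)}+x).
\]
Applying (\ref{d1}) with $l=2$ to $f+P$, and (\ref{d2}) with $l=2-\theta$ to $R$, we get
\[
x\lesssim\|f\|_{(s)}+y+\tau^{\theta/2}x .
\]
For small $\tau$ these inequalities give $x\lesssim\|f\|_{(s)}$ and $y\lesssim\tau^{\theta/2}\|f\|_{(s)}$. In particular, $\|f+P+R\|_{(s)}\lesssim\|f\|_{(s)}$.

The bound for $\|u\|_\infty$ now follows from (\ref{d2}) with $l=1-\theta$. The bound for $\|u\|_*$ follows with $l=-2s$, from (\ref{d1}) in case (A) and from (\ref{d2}) in case (B). Finally, in case (A), (\ref{d1}) with $l=1$ and (\ref{d2}) with $l=1-\theta$ give
\[
\|DP\|_*+\|DR\|_*\lesssim\tau^{1/2}y+\tau^{(1+\theta)/2}x\lesssim\tau^{(1+\theta)/2}\|f\|_{(s)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:osc}]
Constants may depend on $\mu_0$, $B$, $\omega$ and $n$, but not on $\eps$ or the starting point. Define
\[
C_1=\frac B{\kappa+\ii\omega},\qquad C_2=\frac{\ii B_kC_1}{2(4\kappa+2\ii\omega)},\qquad
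\chi=\eps^{3/2}\re(C_1e^{\ii\phi})+\eps^2\re(C_2e^{2\ii\phi}).
\]
Then $\chi=O(\eps^{3/2})$ and $\nabla\chi=O(\eps^{1/2})$. With $\mu^\eps=\mu_0+w^\eps$, differentiation gives
\begin{align*}
(\partial_t+\cA)\chi&=-w^\eps-\tfrac12\re(\ii B_kC_1e^{2\ii\phi})+O(\eps^{1/2}),\\
(\mu^\eps\cdot\nabla)\chi&=\re(B_ke^{\ii\phi})\re(\ii C_1e^{\ii\phi})+O(\eps^{1/2})
=g+\tfrac12\re(\ii B_kC_1e^{2\ii\phi})+O(\eps^{1/2}).
\end{align*}
Let $X^\eps$ and $X$ have drifts $\mu^\eps$ and $\mu_0+g$, the same Brownian motion, and the same value at time $t_*$. By It\^o's formula, $Y_t=X_t^\eps+\chi(t,X_t^\eps)$ satisfies
\[
dY_t=\big((\mu_0+g)(t,Y_t)+O(\eps^{1/2})\big)dt+\big(\sqrt\sigma\,b(Y_t)+O(\eps^{1/2})\big)dW_t .
\]
Gronwall's inequality yields
\begin{equation}\label{strong}
\E|X^\eps_t-X_t|\lesssim\eps^{3/2}+\eps^{1/2}(t-t_*)^{1/2}.
\end{equation}

We pass to total variation by smoothing at two time scales. Let $P^\eps_{r,t}$ and $P_{r,t}$ be the transition operators. Let $f$ be measurable with $|f|\le1$, and put $t=t_{i+1}$, $\rho=\eps^{5/4}$ and $\tau=\eps^{1/2}$. By Girsanov's theorem and Pinsker's inequality, removing a drift bounded by $K$ during a time $r$ costs $O(K\sqrt r)$ in total variation. Also, $Q_rf$ has Lipschitz constant $O(r^{-1/2})$.

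Thus $P^\eps_{t-\rho,t}f$ and $P_{t-\rho,t}f$ are both within $O(\eps^{1/8})$ of $Q_\rho f$, whose Lipschitz constant is $O(\eps^{-5/8})$. On $[t-\tau,t-\rho]$ the error (\ref{strong}) is $O(\eps^{3/4})$. Hence
\[
\|P^\eps_{t-\tau,t}f-P_{t-\tau,t}f\|_\infty\lesssim\eps^{1/8}.
\]
Next, $P_{t-\tau,t}f$ is within $O(\eps^{1/4})$ of $Q_\tau f$, whose Lipschitz constant is $O(\eps^{-1/4})$. Using (\ref{strong}) on $[t_i,t-\tau]$, we obtain $\|P^\eps_{t_i,t}f-P_{t_i,t}f\|_\infty\lesssim\eps^{1/8}$. Summing over the $n$ transitions proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:shear}]
Let $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_d)$ be positive definite, let $\nu\in C_b^\infty$, and let $k\ne l$. Consider the diffusion $X^\eps$ with covariance matrix $\Gamma$ and drift $\nu+\alpha\eps^{-1}\cos(x_k/\eps)e_l$. We claim that its sample law converges in total variation to that of the diffusion with drift $\nu$ and covariance matrix $\Gamma'=\Gamma+2\alpha^2\gamma_k^{-1}e_le_l^\top$. The lemma follows by starting from $(\sigma'I,0)$ and using the claim $d$ times, lowering one diagonal entry to $\sigma$ each time.

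Put $\chi=2\alpha\eps\gamma_k^{-1}\cos(x_k/\eps)e_l$ and $\varsigma=\sin(x_k/\eps)$. The process $X^\eps+\chi(X^\eps)$ has the bounded drift and covariance coefficients
\[
\nu-2\alpha\gamma_k^{-1}\nu_k\varsigma\,e_l,\qquad
\Gamma-2\alpha\varsigma\,(e_ke_l^\top+e_le_k^\top)+4\alpha^2\gamma_k^{-1}\varsigma^2e_le_l^\top,
\]
evaluated at $X^\eps$. In particular the laws are tight. For $f\in C_b^\infty$ and $j=1,2$, It\^o's formula applied to $\eps^2f(x)e^{\ii jx_k/\eps}$ shows that $\int_0^tf(X_r^\eps)e^{\ii jX_r^{\eps,k}/\eps}dr$ is $O(\eps)$ in $L^2(\Pb)$. In the martingale problem we may therefore replace $\varsigma$ by $0$ and $\varsigma^2$ by $1/2$. This proves weak convergence from every starting point.

The transition density of $X^\eps$ solves
\[
\partial_tp=\dv\big((\Gamma/2+A^\eps)\nabla p\big)-\dv(\nu p),\qquad A^\eps=\alpha\varsigma\,(e_le_k^\top-e_ke_l^\top).
\]
The coefficients are bounded uniformly in $\eps$, and $A^\eps$ is antisymmetric. By the Nash--Aronson estimates \cite{Aronson,Osada}, fundamental solutions of such equations at time $\delta$ are bounded and H\"older continuous, with constants depending only on $d$, $\delta$, the ellipticity and the coefficient bounds. So the densities converge locally uniformly, and in $L^1$ by Scheff\'e's lemma.

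The distance between the two sample laws is at most the sum of the distances between the transition kernels, averaged under the limiting chain. It tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:trap}]
First use the drift $-\sigma(x-x_0)/\lambda^2$ with $0<\lambda\le1$. The process $Y_t=(X_{\lambda^2t/\sigma}-x_0)/\lambda$ solves
\[
dY_t=-Y_t\,dt+b(x_0+\lambda Y_t)\,d\tilde W_t,\qquad Y_0=0,
\]
and its law does not depend on $\sigma$. Its generator $\mathcal G$ satisfies $\mathcal G|y|^2\le C-2|y|^2$. Its transition density at time one is bounded below on each product of two balls, uniformly in $\lambda$, because the coefficients are uniformly smooth and elliptic there. Under these Lyapunov and minorization conditions, Harris' theorem \cite{HM} gives an invariant law $\pi_\lambda$ such that the law at time $t$, started from $y$, is within $C(1+|y|^2)e^{-ct}$ of $\pi_\lambda$ in total variation. The constants are independent of $\lambda$. Since $\sup_t\E|Y_t|^2\le C$, the rescaled sample $(Y_{\sigma t_i/\lambda^2})_{1\le i\le n}$ is within $o(1)$ of $\pi_\lambda^{\otimes n}$ for both values of $\sigma$.

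Now let $r=\lambda^{1-\eta}$ with $0<\eta<1$. Put $f(y)=-y\varrho(y)$, where $\varrho$ is smooth, even, compactly supported and equal to one on the unit ball. Define
\[
\nu_\lambda(x)=\lambda^{-2}r\,f\big((x-x_0)/r\big).
\]
The diffusion with drift $\sigma\nu_\lambda$ agrees with the preceding one until $|Y|$ reaches $\lambda^{-\eta}$. Since $\mathcal G|y|^{2m}\le C_m$, this happens before time $\sigma_+T/\lambda^2$ with probability $O(\lambda^{2m\eta-2})$. Taking $m$ large proves the first assertion.

If $s<d/p-1$, we may increase $s$ and assume also that $s>d/p-2$. The field $f$ is smooth and has integral zero. Hence, for every $m$,
\[
\|\Lambda_jf(\cdot/r)\|_p\lesssim r^{d/p}\min\big((2^jr)^{1+d-d/p},\,(2^jr)^{-m}\big).
\]
Therefore $\|\nu_\lambda\|_{s,p,1}\lesssim\lambda^{-2}r^{1+d/p-s}$. Since $1+d/p-s>2$, this tends to zero when $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:cheb}]
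Let $\mathcal T$ be the Chebyshev polynomial of degree $K-1$, transferred affinely to $[K^{-2},1]$. Let $z_l$ be the $K$ points of this interval at which $|\mathcal T|=1$. Let $v_l$ be the value at zero of the $l$th Lagrange basis polynomial for these points. Then $\sum_lv_lP(z_l)=P(0)$ for all polynomials $P$ of degree less than $K$, which gives the identities. Both $v_l$ and $\mathcal T(z_l)$ alternate in sign, so
\[
\sum_l|v_l|=|\mathcal T(0)|\le\Big(\frac{K+1}{K-1}\Big)^{K-1}\le e^2<9 .\qedhere
\]
\end{proof}

\end{document}
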